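# Learning Short Paths in Unions of Convex Sets: Algorithms and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen showed that a planner can learn from a teacher to reach its goals after an amount of training that does not depend on the number of degrees of freedom. We determine how short the learned paths can be. The free space is a union of $m$ convex sets in $\mathbb R^d$, the local planner goes straight, and the *stretch* of a path is its Euclidean length divided by that of the teacher's path. Fix a failure probability, and measure effort by training tasks plus local planner calls.

For a fixed start, every stretch above $1+\sqrt2$ is attainable with effort $O(m)$. Every smaller stretch requires, in the worst case, effort exponential in $m$ from any planner that sees the space only through the teacher and the local planner. If the teacher names the convex sets it traverses, every stretch above $\sqrt2$ remains attainable with effort independent of $d$, and no stretch below $\sqrt2$ is. For an independent random start and goal, the two thresholds are $3$ and $\sqrt3$. If one-way functions exist, the limits $1+\sqrt2$ and $3$ also bind every polynomial-time planner that is given the environment explicitly.

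## 1 Introduction

A path planner should be fast, and its paths should be short. Chen [5] proved that experience can deliver speed. If the free space is covered by $m$ sets, each connected under a fast local planner, then $n$ training tasks and a complete teacher reduce the failure probability to $(m-1)/n$. Neither the dimension nor the width of the passages enters this bound. The analysis says nothing about length, however. The finite-sample length guarantees since obtained for roadmaps assume clearance and grow exponentially with the dimension.

We show that experience also delivers short paths in any dimension, and we find the exact limits of this effect. We assume a go-straight local planner, Euclidean length, a complete teacher, and a free space made of $m$ convex pieces. Let $q=1$ if the start is fixed, and $q=2$ if start and goal are independent. Table 1 shows the resulting three regimes. When the teacher is optimal, stretch is measured against the true shortest path. The lower bounds in the table hold even for such a teacher.

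| Stretch $t$ | Worst-case effort | Theorems |
|---|---|---|
| $t>1+\sqrt{2q}$ | $O(m^q)$ | 3 |
| $\sqrt{1+q}<t<1+\sqrt{2q}$ | at least $2^{\Omega(m)}$, at most $m^{O(m)}$ | 7, 4 |
| $t<\sqrt{1+q}$ | unbounded as $d$ grows, even for $m=3$ | 9 |

Table 1: Training tasks plus local planner calls, for fixed $t$ and a fixed failure probability below $1/2$. The middle upper bound needs a teacher that names the pieces it traverses.

These lower bounds assume that the planner sees the environment only through the teacher and the local planner. They place no restriction on what it stores or computes. Assuming one-way functions, we also show that a full description of the environment does not let a polynomial-time planner pass $1+\sqrt{2q}$ (Theorem 8). Finally, some independence is necessary: if start and goal may be correlated, polynomial effort guarantees no constant stretch.

## 2 Related Work

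Our model is the pessimistic model of [5]. Retrieving a stored path and joining it to a new task is the basis of the Lightning system [2]. Experience graphs [11] bound suboptimality on a search lattice, without a dimension-free bound on search effort. Sparse roadmap spanners [7], used as a store of experience in [6], are near-optimal asymptotically. Tsao, Solovey and Pavone [16] give finite sample sizes for near-optimal roadmaps; these depend on clearance and are exponential in $d$. Shortest paths through given convex sets are studied in [10], where the problem is shown to be NP-hard. A solver for that problem is a natural teacher here. We know of no earlier length guarantee for experience-based planning that is free of both dimension and clearance, and of no earlier determination of the thresholds.

Several of our tools are classical. Detours through landmarks underlie distance oracles [15] and spanners with slack [4]. The packing argument in Theorem 3 is Rankin's [13], the averaging in Theorem 4 is in the spirit of Maurey's method [12], and the grid count in Lemma 2 is that of Kővári, Sós and Turán [9]. Encoding Boolean choices in the routes of a path goes back to Canny and Reif [3]. Using signatures to defeat a learner is due to Angluin and Kharitonov [1].

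## 3 Algorithmic Framework

Let $S\subseteq\mathbb R^d$ be the free space. The local planner $\mathsf{fast}(u,w)$ succeeds iff the segment $uw$ lies in $S$. As in [5], $S$ is *$m$-coverable* if it is a union of $m$ components, within each of which $\mathsf{fast}$ always succeeds. A union of $m$ convex *pieces* is $m$-coverable.

The teacher $\mathsf{slow}$ assigns to each task $(u,w)$ a polygonal path from $u$ to $w$ in $S$, of length $\ell(u,w)$. It need not be optimal. We call it *routed* if it reports waypoints $u=p_0,\dots,p_r=w$ and the names of distinct pieces $C_1,\dots,C_r$, with $p_{j-1},p_j\in C_j$. The sequence of names is the *route*. When the pieces are compact, any path can be shortened to a routed one by going straight to its last point in each successive piece. Hence a routed shortest path exists.

Our two algorithms are shown in Figure 1. Each calls $\mathsf{slow}$ on all $n$ training tasks, and calls $\mathsf{fast}$ at most $2n$ times on a new task. $\mathsf{Reuse}$ joins the new task to a stored path. $\mathsf{Blend}$ needs a routed teacher. It exploits the fact that a convex combination of paths with the same route, taken waypoint by waypoint, again lies in $S$. The minimization in $\mathsf{Blend}$ is a convex program that uses no description of the pieces.

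```
Algorithm Reuse(u, w)
  for each stored path P, from u' to w', do
    if fast(u, u') and fast(w', w) then record (u, P, w);
  return the shortest recorded path;

Algorithm Blend(u, w)
  for each stored route do
    P <- the convex combination of the stored paths with this route
         that minimizes the length of (u, P, w);
    if fast(u, start of P) and fast(end of P, w) then record (u, P, w);
  return the shortest recorded path;
```

Figure 1: Two algorithms for learning short paths.

## 4 Performance Analysis

We first prove two lemmas common to both algorithms, then the upper bounds, and then the matching lower bounds. All sets and maps are assumed measurable.

**Definition 1** *Tasks are drawn independently from one distribution. In regime $q=1$ the start is a fixed point. In regime $q=2$ start and goal are independent. In the* coupled *regime their joint law is arbitrary.*

*A* planner *is any randomized algorithm that receives $n$ training tasks with the teacher's paths, may call $\mathsf{fast}$ at any time, and outputs a polygonal path for a new task $(u,w)$. It* $t$-fails *unless this path joins $u$ to $w$ in $S$ and has length at most $t\,\ell(u,w)$. Its* effort *is $n$ plus its maximum total number of calls to $\mathsf{fast}$.*

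For a list $x=(x_1,\dots,x_k)$ of numbers or vectors with mean $\bar x$, write
$$\|x\|=\Big(\tfrac1k\sum_a|x_a|^2\Big)^{1/2},\qquad \operatorname{sd}(x)=\|x-\bar x\|.$$
Thus $\|x\|^2=|\bar x|^2+\operatorname{sd}(x)^2$. Call a list of tasks $(u_a,w_a)$ *$q$-balanced* if
$$\operatorname{sd}(u)+\operatorname{sd}(w)\le\sqrt q\,\operatorname{sd}(w-u).\tag{1}$$

**Lemma 1** *Every list of tasks with a common start is 1-balanced. For any $u_1,\dots,u_k$ and $w_1,\dots,w_k$, one of the $k$ cyclic diagonals $(u_a,w_{a+j})_{a=1}^k$ is 2-balanced.*

**Proof** The first claim is immediate. For the second, the quantities $\sum_a\langle u_a-\bar u,\,w_{a+j}-\bar w\rangle$ sum to zero over $j$, so one of them is nonpositive. On that diagonal,
$$\operatorname{sd}(w-u)^2\ge\operatorname{sd}(u)^2+\operatorname{sd}(w)^2\ge\tfrac12\big(\operatorname{sd}(u)+\operatorname{sd}(w)\big)^2.\qquad∎$$

The next lemma turns a statement about balanced lists into a learning curve. It applies to any notion of a task being *served* by an unordered list of $k-1$ tasks, where $k\ge2$.

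**Lemma 2** *Suppose the tasks are divided into $T$ types, and in every $q$-balanced list of $k$ tasks of one type, some member is served by the others. Then the probability that a new task is served by no $k-1$ of the $n$ training tasks is at most*
$$\frac{(k-1)T}{n+1}\quad(q=1),\qquad\qquad \frac{2T}{(n+1)^{1/k^2}}\quad(q=2).$$

**Proof** Let $q=1$. Among all $n+1$ tasks, at most $k-1$ of each type are served by no $k-1$ of the others. The bound follows by exchangeability.

Let $q=2$. Let $p(x)$ be the probability that task $x$ is served by $k-1$ fresh tasks. Let $B$ be the set of tasks of one given type with $p(x)\le\gamma$, and let $\beta$ be its probability. Draw $k$ starts and $k$ goals independently. By two applications of Jensen's inequality, all $k^2$ pairs lie in $B$ with probability at least $\beta^{k^2}$.

In that event, Lemma 1 gives a diagonal with a member that lies in $B$ and is served by the other members. The tasks on a diagonal are independent, and there are $k^2$ choices of diagonal and member. Hence $\beta^{k^2}\le k^2\gamma$. Summing over types,
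$$\Pr(p\le\gamma)\le T(k^2\gamma)^{1/k^2}.$$

Form $r=\lfloor n/(k-1)\rfloor$ disjoint groups of training tasks. Let $\Gamma$ be the minimum of $r$ independent uniform variables on $[0,1]$, with $\Gamma=1$ if $r=0$. Then $\mathbf E\Gamma=1/(r+1)\le k/(n+1)$. The probability that no group serves the new task is
$$\mathbf E(1-p)^r=\Pr(p\le\Gamma)\le T\Big(\frac{k^3}{n+1}\Big)^{1/k^2},$$
again by Jensen's inequality. Finally, $k^3\le2^{k^2}$. ∎

### 4.1 Reusing Paths

The first theorem says that above $1+\sqrt{2q}$, storing solutions is enough. Convexity is not needed.

**Theorem 3** *Let $S$ be $m$-coverable, let $t>1+\sqrt{2q}$, and put*
$$k=\left\lceil\frac{(t-1)^2}{(t-1)^2-2q}\right\rceil.$$
*Then $\mathsf{Reuse}$ $t$-fails with probability at most*
$$\frac{(k-1)m}{n+1}\quad(q=1),\qquad\qquad 2\Big(\frac{m^2}{n+1}\Big)^{1/k^2}\quad(q=2).$$
*For $q=1$ the same bound holds with the memory pruned to at most $(k-1)m$ paths. It also holds at $t=1+\sqrt2$ with $d+1$ in place of $k-1$.*

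**Proof** Assign each point to the first component containing it. The type of a task is the pair of components of its ends. Among tasks of one type, say that $b$ serves $a$ if
$$|u_a-u_b|+\ell_b+|w_b-w_a|\le t\ell_a.$$
A list serves $a$ if one of its members does. $\mathsf{Reuse}$ succeeds on every task served by a stored one.

We claim that in a $q$-balanced list of $k$ tasks of one type, some $a$ is served by some $b\ne a$ with $\ell_b\le\ell_a$. Otherwise, for all $a\ne b$,
$$|u_a-u_b|+|w_a-w_b|>(t-1)\max(\ell_a,\ell_b).\tag{2}$$
The mean of $|x_a-x_b|^2$ over ordered pairs $a\ne b$ is $\frac{2k}{k-1}\operatorname{sd}(x)^2$. Take root mean squares in (2), and use $\ell_a\ge|w_a-u_a|$. This gives
$$\sqrt{\tfrac{2k}{k-1}}\,\big(\operatorname{sd}(u)+\operatorname{sd}(w)\big)>(t-1)\|\ell\|\ge(t-1)\operatorname{sd}(w-u).$$
Our choice of $k$ ensures $2qk/(k-1)\le(t-1)^2$, so this contradicts (1).

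For $q=1$, scan the training tasks by increasing $\ell$, breaking ties at random. Keep a task only if no task already kept serves it. Two kept tasks of one type satisfy (2), so at most $(k-1)m$ are kept.

Now imagine including the new task in the scan. By exchangeability it is kept with probability at most $(k-1)m/(n+1)$. If it is not kept, it is served by an earlier kept task, which is also kept in the actual scan.

At $t=1+\sqrt2$, inequality (2) gives $\langle w_a-u,\,w_b-u\rangle<0$. At most $d+1$ vectors in $\mathbb R^d$ have pairwise negative inner products, so the same argument applies.

For $q=2$, condition on a type of probability $\pi>0$. Start and goal remain independent, so Lemma 2 applies with $T=1$. The number $N$ of training tasks of this type is binomial and satisfies $\mathbf E\frac1{N+1}\le\frac1{\pi(n+1)}$. By concavity, the failure probability is at most
$$\sum_{\text{types}}2\pi\,\big(\pi(n+1)\big)^{-1/k^2}\le2\Big(\frac{m^2}{n+1}\Big)^{1/k^2}.\qquad∎$$

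### 4.2 Blending Paths

Averaging does better because paths that spread apart must spend length to do so. The farther a task is from the mean of its relatives, the shorter their mean path tends to be.

**Theorem 4** *Let $S$ be a union of $m$ convex pieces, let the teacher be routed, and let $t>\sqrt{1+q}$. There are $k$ and $C$, depending only on $t$ and $q$, such that the $t$-failure probability of $\mathsf{Blend}$ obeys the bounds of Lemma 2 with $T=C^m\,m!$.*

**Proof** Choose $\varepsilon>0$, with $1/\varepsilon$ an integer, and $k\ge2$ so that
$$\frac{k(1+\varepsilon)\sqrt{1+q}+1}{k-1}\le t.\tag{3}$$
For a teacher's path with segment vectors $v_j=p_j-p_{j-1}$, round each fraction $|v_j|/\ell$ up to a multiple $\theta_j$ of $\varepsilon/m$. Take $\theta_j=0$ if $\ell=0$. Then $\sum_j\theta_j\le1+\varepsilon$. The type of a task is its route together with $(\theta_j)$. There are at most $3\,m!$ routes, each with at most $2^{(2+1/\varepsilon)m}$ choices of $(\theta_j)$.

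Take a $q$-balanced list of $k$ tasks of one type. Now let $v_j$ denote the list of their $j$th segment vectors, so that $\|v_j\|\le\theta_j\|\ell\|$. The mean path has length $H=\sum_j|\bar v_j|$. Since $w-u=\sum_jv_j$, we have $\operatorname{sd}(w-u)\le\sum_j\operatorname{sd}(v_j)$. The triangle inequality in the plane gives
$$\sqrt{H^2+\operatorname{sd}(w-u)^2}\le\sum_j\sqrt{|\bar v_j|^2+\operatorname{sd}(v_j)^2}=\sum_j\|v_j\|\le(1+\varepsilon)\|\ell\|.$$
By (1) and the Cauchy–Schwarz inequality,
$$H+\operatorname{sd}(u)+\operatorname{sd}(w)\le(1+\varepsilon)\sqrt{1+q}\,\|\ell\|.\tag{4}$$

Let $L_a$ be the length obtained by joining task $a$ to the mean of the other $k-1$ paths. The mean of a list $x$ without $x_a$ is $(k\bar x-x_a)/(k-1)$. Therefore
$$L_a\le\frac{k\big(|u_a-\bar u|+H+|w_a-\bar w|\big)+\ell_a}{k-1}.$$
By (3) and (4), $\|L\|\le t\|\ell\|$. So $L_a\le t\ell_a$ for some $a$. We call such a task served by the others, and Lemma 2 applies.

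Suppose the new task is served by $k-1$ training tasks of its type. Then the candidate that $\mathsf{Blend}$ computes for their route has length at most $t\ell$. It passes both calls to $\mathsf{fast}$, because the new start and goal lie in the first and last pieces of that route. ∎

### 4.3 Locked Environments

We now show that $1+\sqrt{2q}$ cannot be improved with polynomial effort. The idea is to build, from few convex pieces, a thin wall that can be crossed cheaply only at secret places.

Put $t_*=1+\sqrt{2q}$ in regimes $q=1,2$, and $t_*=\infty$ in the coupled regime. Fix $t<t_*$ and a rational $\delta\in(0,1/100]$ that is sufficiently small in terms of $t$. Call a list of unit vectors *$\delta$-orthogonal* if all pairwise inner products lie in $[-\delta,\delta]$. Two such vectors satisfy $\big||c\pm c'|-\sqrt2\big|\le\delta$.

Points are written $(x_0,y)$ with $y=(c,z)$. We call $c\in\mathbb R^h$ the *position* and $z\in\mathbb R^s$ the *key*. Put $D=h+s$ and $\Omega=\prod_{i\le D}[-b_i,b_i]$, where $b_i=1/\sqrt h$ on position coordinates and $b_i=\delta/\sqrt s$ on key coordinates. A vertex of $\Omega$ has $|c|=1$ and $|z|=\delta$.

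**Definition 2** *Let $K\subseteq\Omega$ be closed and convex, let $\eta>0$, and put $R=\lceil10/\eta\rceil$. Divide $[\delta,2\delta]$ into $R$* rounds, *each consisting of $D+1$ equal closed intervals. The* lock *has the following pieces.*

1. *For $i\le D$, over the $i$th interval $I$ of each round, the two pieces $I\times\{y\in\Omega:\pm y_i\ge b_i-\eta/(2D)\}$.*
2. *Over the last interval $I$ of each round, the piece $I\times K$.*

*The* locked environment *consists of the lock, the rooms $[-\delta,\delta]\times\Omega$ and $[2\delta,3\delta]\times\Omega$, and the negatives of all these sets. It has $m=2R(2D+1)+3$ pieces.*

**Lemma 5** *Let a polygonal path of length at most 5 in a locked environment go from $x_0=0$ to $x_0\ge2\delta$. Consider the $R$ points at which it first reaches the middle of the last interval of a round. For at least one of them, the $y$-part lies in $K$ and within $\eta$ of a vertex of $\Omega$.*

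**Proof** For each round, take the subpath between the first arrivals at the middles of its first and last intervals. These subpaths do not overlap, so one has length at most $\eta/2$. Its final point has $y$-part $p\in K$.

Define a vertex $v$ by $v_i=\pm b_i$, according to the piece occupied on first reaching the middle of the $i$th interval. Let $V_i$ be the total variation of $y_i$ along the subpath. Then $|p_i-v_i|\le V_i+\eta/(2D)$. The vector $(V_i)_i$ is the sum, over the segments of the subpath, of the vectors $(|\Delta y_i|)_i$. Its norm is therefore at most $\eta/2$, and $|p-v|\le\eta$. ∎

We call such a $p$ a *witness*. For a vertex position $c$, put $g(c)=(3\delta,c,0)$. Our tasks have goal $g(c)$ and the starts listed in Table 2. If $y=(c,z)$ is a vertex in $K$, the lock can be crossed along the segment from $(\delta,y)$ to $(2\delta,y)$. Likewise, a vertex $(c',z')\in K$ opens the negative lock. Going straight within the rooms gives a routed *direct path*.

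| Regime | Start | Direct path, at most | Detour, at least |
|---|---|---|---|
| $q=1$ | $0$ | $1+5\delta$ | $1+\sqrt2-3\delta$ |
| $q=2$ | $-g(c')$ | $\lvert c+c'\rvert+10\delta$ | $3\sqrt2-7\delta$ |
| coupled | $(0,c,0)$ | $5\delta$ | $2\sqrt2-4\delta$ |

Table 2: Tasks in a locked environment. The last column is derived in Lemma 6.

Cut any solution path at its first point with $x_0=0$. The second part crosses the lock. For $q=2$, so does the first part once it is reversed and negated. The witnesses of the solution are the witnesses of these parts.

**Lemma 6** *Let $A$ be a set of vertex positions such that its members, $c$, and (for $q=2$) $c'$ form a $\delta$-orthogonal list. Then every solution at most $t$ times as long as the direct path has length less than 5, and has a witness whose position is farther than $\delta$ from all of $A$.*

**Proof** Here $|c+c'|\le\sqrt2+\delta$. Since $t<t_*$ and $\delta$ is small, $t$ times the third column of Table 2 is less than the fourth, which is less than 5. So Lemma 5 applies to each part.

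Suppose every witness has position within $\delta$ of $A$. Then, for some $a,a'\in A$, the position follows one of the itineraries
$$0\to a\to c,\qquad -c'\to-a'\to a\to c,\qquad c\to a\to c,$$
according to the regime, missing each intermediate stop by at most $\delta$. The leg $0\to a$ has length 1, and every other leg has length at least $\sqrt2-\delta$. Each intermediate stop saves at most $2\delta$. So the length is at least the fourth column, a contradiction. ∎

A short path must therefore open the lock at a place that training has not shown. The next two theorems make this infeasible.

**Theorem 7** *In each regime, and for each $t<t_*$, there is $\kappa>0$ with the following property. For every planner of effort at most $e^{\kappa m}$, there is an instance on which it $t$-fails with probability $1-o(1)$ as $m\to\infty$. The instance has at most $m$ compact convex pieces, dimension at most $m$, and an optimal routed teacher.*

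**Proof** Let $s=h$ and $N=\lfloor e^{\delta^2h/8}\rfloor$. By Hoeffding's inequality, $N$ random vectors in $\{\pm1/\sqrt h\}^h$ are $\delta$-orthogonal with probability at least $1-e^{-\delta^2h/4}$. Fix such a list $c_1,\dots,c_N$. Tasks use independent uniform members of it.

Choose keys $z_\alpha\in\{\pm\delta/\sqrt h\}^h$ independently and uniformly, and let $Y$ be the set of vertices $y_\alpha=(c_\alpha,z_\alpha)$. Let $B$ be the ball about the origin of radius $\rho$, where $\rho^2=1+\delta^2-\delta^2/16$. For $Y'\subseteq Y$, let $S(Y')$ be the locked environment with
$$K=\Omega\cap\operatorname{conv}(B\cup Y'),\qquad \eta=\delta^2/50.$$
The true environment is $S(Y)$. Since $R$ depends only on $\delta$, it has $\Theta(h)$ pieces. So it suffices to defeat planners of effort at most $\sqrt N$.

*Geometry.* The midpoint of any two members of $Y$ lies in $B$. In a convex combination that uses both, we can eliminate one of them by moving equal weight from each to the midpoint. Hence $\operatorname{conv}(B\cup Y')$ is the union of $B$ and the sets $\operatorname{conv}(B\cup\{y\})$, $y\in Y'$. A point of such a set outside $B$ is no farther from $y$ than the tangent length, which is $\delta/4$. Also, every vertex of $\Omega$ is at distance $\sqrt{1+\delta^2}-\rho>\eta$ from $B$. Two facts follow.

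(a) Every point of $S(Y)\setminus S(Y')$ has $y$-part within $\delta/4$ of $\pm y_\alpha$ for some $y_\alpha\notin Y'$.

(b) Every witness is within $\delta/4$ of a member of $Y$.

*The teacher.* Given a task, let $Y'$ consist of its own one or two vertices. By (a), a solution in $S(Y)$ that leaves $S(Y')$ has length at least $1+\sqrt2-3\delta$. The direct path has length at most $2+10\delta$, which is smaller. So we may let the teacher return a fixed routed shortest path of $S(Y')$. This path is optimal in $S(Y)$ and depends only on the task's own keys.

*The planner.* Fix its random choices, all the tasks, and the set $Y_0$ of vertices belonging to training tasks. The remaining keys are still independent and uniform. Run the planner with $\mathsf{fast}$ answered according to $S(Y_0)$. Its queries and output are then fixed.

A queried segment that leaves $[-3\delta,3\delta]\times\Omega$ fails in both environments, and every other one has length less than 5. Consider these other segments, together with the output if its length is at most 5. Each of these curves lies within $\delta/4$ of a set of at most $21/\delta$ points.

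If $y_\alpha$ is within $\delta/2$ of a given point, then at most $h/4$ of its key coordinates differ in sign from those of that point. For $y_\alpha\notin Y_0$ this has probability at most $e^{-h/8}$. So the probability that the $y$-part of one of our curves comes within $\delta/4$ of some $\pm y_\alpha$ with $y_\alpha\notin Y_0$ is at most
$$(\sqrt N+1)\cdot2N\cdot\frac{21}{\delta}\,e^{-h/8}=o(1).$$
Outside this event, (a) shows that the run in $S(Y)$ is identical. By (b), every witness of the output is then within $\delta/4$ of $Y_0$.

With probability $1-O(N^{-1/2})$, the indices of the new task are distinct and do not occur in training. Lemma 6, applied to the positions of $Y_0$, then shows that the planner $t$-fails. Averaging over the keys gives a fixed instance. ∎

Theorem 7 leaves open that a planner could do better by reading a model of the environment. The next theorem rules this out for efficient planners.

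We use the following result of Rompel [14]; see also [8, Ch. 6]. If one-way functions exist, there is a polynomial-time signature scheme for $h$-bit messages, with deterministic verification, that is unforgeable in this sense: a randomized polynomial-time algorithm, given the public key and signatures on messages of its choice, signs a new message only with probability $h^{-\omega(1)}$.

**Theorem 8** *Assume that one-way functions exist, and let $t<t_*$ in any regime. Consider a planner that is also given the pieces as rational linear inequalities, and whose total time for training and answering is polynomial in their size. There is a sequence of instances with routed teachers on which it $t$-fails with probability tending to 1.*

**Proof** Generate a public key, and identify vertex positions with $h$-bit messages. Encode the verification circuit by clauses of at most three literals in the message bits and $s=h^{O(1)}$ further bits. These further bits represent the signature and the wire values, and they form the key. Take $h$ and $s$ to be squares, so that all data are rational.

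Give a literal the value $(1\pm y_i/b_i)/2$. Let $K$ be the set of $y\in\Omega$ for which the values in every clause sum to at least 1, and let $\eta=\min_ib_i/2$. A vertex that violates a clause differs from each point of $K$ by at least $2b_i/3$ in some coordinate $i$. Consequently, rounding a witness to the nearest vertex yields a message with a valid signature.

The locked environment has size polynomial in $h$. Tasks use independent uniform messages. The teacher fixes one honestly generated signature for each message and returns the direct path.

A forger can simulate training by requesting signatures on the training messages. It runs the planner on a new task, rounds the at most $2R$ points named in Lemma 5, and looks for a valid signature on a message it did not request.

The polynomially many sampled messages are $\delta$-orthogonal except with exponentially small probability. When they are, Lemma 6 and $\eta\le\delta$ show that the forger succeeds whenever the planner does not $t$-fail. So the planner succeeds with probability $o(1)$. Averaging gives a fixed instance for each $h$. ∎

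The teacher in Theorem 8 need not be exactly optimal. Its paths exceed the straight-line distance by at most $10\delta$.

### 4.4 Dependence on Dimension

It remains to show that the threshold of Theorem 4 is exact. Below it, three pieces already force either exponential training or a planning cost that grows with $d$.

**Theorem 9** *For $q\in\{1,2\}$ and $1\le t<\sqrt{1+q}$, there is $\kappa>0$ with the following property for all large $d$. Suppose a planner uses at most $e^{\kappa d}$ tasks and calls to $\mathsf{fast}$ in training, and at most $\kappa d$ calls after seeing the new task. Then it $t$-fails with probability at least $1/2$ on some instance with three compact convex pieces in $\mathbb R^d$ and an optimal routed teacher.*

**Proof** Define $\gamma>0$ by $t\sqrt{1+q}=1+q-3\gamma$, and let $\delta\le\gamma/2$ be small. We may assume $d=2h+1$. Take $N$ and $c_1,\dots,c_N$ as in Theorem 7, and independent uniform $z_\alpha\in\{\pm1/\sqrt h\}^h$. Put
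$$f_0=(\tfrac12,0,0),\qquad f_\alpha=(\tfrac12,c_\alpha,\delta^2z_\alpha),\qquad g_\alpha=(\tfrac12,(1+\delta)c_\alpha,0),$$
and let $F=\operatorname{conv}\{f_0,\dots,f_N\}$. The pieces are $\operatorname{conv}(F\cup-F)$, the room $[\tfrac12,1]\times[-2,2]^{2h}$, and the negative of this room.

The goal is $w=g_\alpha$ for a uniform $\alpha\ge1$. The start is $u=-f_0$ if $q=1$, and $u=-g_\beta$ for an independent uniform $\beta\ge1$ if $q=2$. For $q=1$ put $\beta=0$.

*The teacher.* On any solution, let $p$ be the first point with $x_0=\frac12$, and let $p'$ be the last earlier point with $x_0=-\frac12$. Then $p\in F$, $p'\in-F$, and the length is at least
$$|u-p'|+|p'-p|+|p-w|.\tag{5}$$
Every such value is attained by a path. For $q=1$ it is best to take $p'=u$.

We claim that the convex function (5) is minimized at $p=f_\alpha$, $p'=-f_\beta$. Differentiate in $p$ along $f_\nu-f_\alpha$, for any $\nu\ne\alpha$. The last term has derivative $1+O(\delta)$. Up to $O(\delta)$, the middle term has derivative at least $-1/\sqrt2$ if $\beta=0$, at least $-2/\sqrt5$ if $\beta=\alpha$, and at least $-1/\sqrt3$ otherwise. The sum is positive. For $q=2$ the same holds for $p'$ by symmetry, which proves the claim.

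The teacher returns this path, which reveals only the task's own keys. If $\beta\ne\alpha$, its length is $\ell=\sqrt{1+q}+O(\delta)$.

*A short path reveals a key.* Suppose that $\beta\ne\alpha$, that the keys are $\delta$-orthogonal, and that the planner succeeds. Then (5) is at most $t\ell<1+q-2\gamma$, while its middle term is at least 1. Hence $|p-w|<1-\gamma$, or else $q=2$ and $|u-p'|<1-\gamma$. The two cases are symmetric, so consider the first.

Write $p=\sum_\nu\lambda_\nu f_\nu$ as a convex combination. Projecting on $c_\alpha$ gives $|p-w|\ge1-\lambda_\alpha$, so $\lambda_\alpha>\gamma$. The key part of $p$, divided by $\delta^2$, is thus a vector $\hat z$ with
$$|\hat z|\le1,\qquad\langle\hat z,z_\alpha\rangle\ge\gamma-\delta\ge\gamma/2.\tag{6}$$
The vector $\hat z$ is a function of the planner's output. We set it to zero if the output never reaches $x_0=\frac12$.

*The key is not known.* Allow $\sqrt N$ tasks and calls in training, and $b\le\gamma^2h/100$ calls afterwards. Condition on the planner's random choices, the training tasks and their keys. Let $W$ be the string of answers from $\mathsf{fast}$ during training.

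The untrained keys are independent, so their mutual informations $I(z_\alpha;W)$ sum to at most $\sqrt N$ bits. For a fixed new task, $\hat z$ is determined by $W$ and $b$ more bits. Hence $I(z_\alpha;\hat z)\le I(z_\alpha;W)+b$.

If $\hat z$ were independent of $z_\alpha$, then (6) would have probability at most $e^{-\gamma^2h/8}$, by Hoeffding's inequality. The data processing inequality, applied to the indicator of (6), therefore bounds its true probability by $8\big(I(z_\alpha;\hat z)+1\big)/(\gamma^2h)$. Averaging over the new task, the probability that $\alpha$ is untrained and (6) holds is at most
$$\frac{8(b+2)}{\gamma^2h}\le0.08+o(1).$$

The same bound holds for $\beta$. The excluded events are a trained index, $\beta=\alpha$, and keys that are not $\delta$-orthogonal; together they have probability $o(1)$. So the planner succeeds with probability at most $0.16+o(1)$. Averaging over the keys gives a fixed instance. ∎

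## 5 Application and Verification

**A fixed start.** A polygon with $b$ holes and $c$ corners is $m$-coverable for $m=2b+c-2$ [5, Theorem 10]. By Theorem 3, a point robot that stores $m$ paths stays within three times the teacher's length, except with probability $m/(n+1)$. With $3m$ paths it stays within a factor $1+\sqrt2$, except with probability $3m/(n+1)$.

The first of these guarantees is unchanged in any dimension. For a go-straight environment with $m=1452$, the bound of [5] asks for 145,100 training tasks to reach 99% of the goals. Theorem 3 asks for 145,199 to reach 99% with stretch 3, and about eight times as many for stretch 2.5. The price is that the teacher solves every training task, whereas in [5] it is called only after a failure.

**Successive goals.** A robot that moves through a sequence of independent goals is in regime $q=2$, since alternate tasks are independent. Theorems 3 and 4 therefore apply with thresholds $3$ and $\sqrt3$.

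These thresholds remain exact when start and goal are independent with the same law. In the instances of Theorems 7 and 9, give both ends independent random signs. Half the tasks then stay in one room and reveal no key. The others are the hard tasks or their negatives, so the lower bounds on failure probability are only halved.

**The extremal configurations.** The hard instances show where the constants come from. As $\delta\to0$, the goals become orthogonal unit vectors. Reusing a path costs $1+\sqrt2$ against the teacher's $1$, or $3\sqrt2$ against $\sqrt2$. In the three-piece instance, passing through the mean costs $1+q$ against $\sqrt{1+q}$. These are the limiting cases of equality in the proofs of Theorems 3 and 4.

## 6 Conclusion

We have determined what path length experience can guarantee in a union of convex sets, for a go-straight local planner and Euclidean length. Stored paths give every stretch above $1+\sqrt2$ from a fixed start, and above $3$ between independent ends, with effort polynomial in $m$ and independent of $d$. No planner guarantees less with polynomial effort. Assuming one-way functions, none does so in polynomial time even with a full description of the environment. Averaging routed paths lowers the thresholds to $\sqrt2$ and $\sqrt3$, at a cost that must be at least exponential in $m$. Below these values the dimension cannot be avoided.

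Two questions remain. The effort in the middle regime is known only to lie between $2^{\Omega(m)}$ and $m^{O(m)}$. Also, Theorem 9 does not determine the best stretch when $m$ is fixed and each task may use polynomially many local planner calls in $d$.
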